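# A square-root law for Random walk Metropolis within fixed-threshold nested sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Random walk Metropolis (RWM) steps should be made at each level of nested sampling, in its sequential Monte Carlo form with thresholds fixed in advance. In dimension $d$ the usual choice is of order $d$. We show that order $\sqrt d$ is enough when the likelihood is strongly log-concave and well conditioned, and the prior is either flat or of the same kind and comparably located. For a flat prior this order is sharp whenever the centre of the likelihood contours moves, within $O(d)$ levels, a distance comparable to their radius. With $m$ steps per level, $m$ above a constant, the asymptotic variance per level then lies between $ce^{cd/m^2}$ and $Ce^{Cd/m^2}$. The least number of RWM steps with which the algorithm recovers all the contour volumes is $d^{5/2}$, up to logarithms. For non-concentric hyperspheres we find the exact limit of the variance when $m$ is proportional to $\sqrt d$. Efficiency is then maximised by an acceptance rate of 0.234 and a survival probability of 0.558 per level.

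*AMS subject classification.* Primary 65C05; secondary 60J22, 60F05.

*Keywords:* Random walk Metropolis algorithm, nested sampling, multilevel splitting, optimal scaling, constrained target densities.

## 1 Introduction

A major use of Metropolis algorithms on globally constrained densities is within nested sampling (Skilling (2006)) and its rare event counterpart, subset simulation or multilevel splitting (Au and Beck (2001), Cérou *et al.* (2012)). These methods push a population of particles through shrinking likelihood contours. At each level the particles outside the new contour are discarded. The survivors are copied, and the copies make $m$ steps of a Markov chain targeting the prior constrained to the contour. The choice of $m$ matters. Too few steps leave the population unrepresentative, while the cost is proportional to $m$.

Chopin and Robert (2010) analysed the effect of the dimension $d$ when the constrained prior is sampled exactly, and remarked that the effect of Markov chain moves seems hard to study. Practical advice, as in Buchner (2022) and Yallup *et al.* (2026), amounts to the following rule.

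$$\text{Make a number of steps proportional to } d \text{ at each level.}\tag{1.1}$$

The general finite sample bounds for sequential Monte Carlo point the same way. Those of Eberle and Marinelli (2013), Marion *et al.* (2023) and Le Fay *et al.* (2026) run each chain for at least the order of its relaxation or mixing time. For RWM on a hypersphere the relaxation time is of order $d$. With order $d$ levels and order $d$ particles, this means at least order $d^3$ steps in all.

Neal and Roberts (2007) found that RWM on the hypersphere has two time scales. An individual component needs order $d$ iterations to move, whereas the radial component, which is the constrained quantity, needs $O(1)$. Nested sampling selects particles on the constrained quantity alone. Which of the two scales does it need?

We show that in general it needs their geometric mean, $\sqrt d$. The reason is as follows. Suppose that the contours are hyperspheres of radius about $\sqrt d$. Removing a fixed fraction of the volume moves the boundary by order $d^{-1/2}$, and can move the centre by as much. In $m$ steps a component makes up a fraction of order $m/d$ of its distance from the centre. The successful lines of descent are therefore displaced from equilibrium by order $\sqrt d/m$ standard deviations, and representing them takes $\exp(\Theta(d/m^2))$ particles.

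We prove the upper bound without symmetry or product structure, for the smooth log-concave models of assumption (A1) below. We prove the matching lower bound for flat priors and contours whose centre moves, assumption (A2). Throughout, the thresholds are fixed in advance and every particle is moved at each level. This is the algorithm of Cérou *et al.* (2012) with fixed levels, called fixed NS-SMC by Salomone *et al.* (2018). Skilling's scheme, which replaces one particle at a time using adaptive thresholds, is not covered.

The closest earlier method is that of Eberle and Marinelli (2013), who control Feynman–Kac propagators in continuous time through Dirichlet forms and weighted Poincaré constants. Our upper bounds also use Dirichlet forms. They hold far below the relaxation time and for any number of levels, and we verify their hypotheses for RWM under a hard constraint.

Section 2 introduces the target densities and the algorithm. In Section 3 the square-root law is proved for non-negative definite reversible kernels on any state space. Section 4 applies it to RWM and proves the lower bounds. Section 5 returns to the hypersphere, where the limiting variance and the optimal tuning are found exactly. A summary is given in Section 6.

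## 2 Target densities

Let the prior have density proportional to $e^{-U}$ on $\mathbb R^d$ and let the likelihood be $e^{-V}$, with $V(0)=0=\min V$. Fix $\theta,\lambda_0>0$ and for $0\le k\le n$ let
$$\lambda_k=\lambda_0e^{-2k\theta/d},\qquad A_k=\{V\le\lambda_k\},\qquad \pi_k(x)\propto e^{-U(x)}1_{A_k}(x).\tag{2.1}$$
Write $p_k=\pi_k(A_{k+1})$ and $z_k=\pi_0(A_k)$. Let $P_k$ be the RWM kernel for $\pi_k$ with proposal $x+\sigma_kZ$, where $Z\sim N(0,I)$, $\sigma_k=l\sqrt{\lambda_k}/d$ and $l>0$ is fixed. The case $V=|x|^2$, $\lambda_k=d$ gives the constraint and the scaling of Neal and Roberts (2007).

We use the following assumptions, in which $\kappa\ge1$ does not depend on $d$.

**(A1)** $U$ and $V$ have Lipschitz gradients. For some $0\le\gamma\le\kappa d/\lambda_0$ we have $|\nabla U(0)|^2\le\kappa\gamma d$ and, almost everywhere,
$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad \gamma I\preceq\nabla^2U\preceq\kappa\gamma I.$$

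**(A2)** $U=0$, $n\le\kappa d$, and the means $b_k$ of $\pi_k$ satisfy $|b_0-b_n|^2\ge\lambda_0/\kappa$.

The flat prior is the case $\gamma=0$. Assumption (A2) is needed only for the lower bounds. It says that the likelihood is skewed, and an example is given in Section 5.

The algorithm starts with $N$ independent draws from $\pi_0$. Let $\eta_k$ be the empirical law of the particles at level $k$, and let $\hat p_k=\eta_k(A_{k+1})$. Each of the $N$ particles of level $k+1$ independently chooses a uniform parent among those in $A_{k+1}$, and makes $m$ steps of $P_{k+1}$ from it. Set
$$\hat z_k=\prod_{i<k}\hat p_i,\qquad R_k=\hat z_k/z_k .$$
If there are no survivors, all later estimates are zero and later particles may be defined arbitrarily. A run uses $nNm$ RWM steps. The evidence, truncated at the last level, and its usual estimate are
$$\mathcal Z=\pi_0(e^{-(V\vee\lambda_n)}),\qquad \hat{\mathcal Z}=\sum_{k<n}\hat z_k\,\eta_k(e^{-V}1_{A_k\setminus A_{k+1}})+\hat z_ne^{-\lambda_n}.$$

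Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm of $L^2(\pi_k)$, and let $\mathcal E_k(F)=\langle F,(I-P_k)F\rangle_k$. For $j\le n$ put $g^j_k=1$ if $k\ge j$, and define backwards
$$h_k^j=P_k^mg_k^j,\qquad g_k^j=p_k^{-1}1_{A_{k+1}}h_{k+1}^j\quad(k<j).\tag{2.2}$$
These are probability densities with respect to $\pi_k$. The superscript is dropped when $j=n$.

Given the past, $R_k$ is known and the particles of level $k$ are independent with a common law $\nu_k$, where $\nu_0=\pi_0$ and
$$R_{k+1}\nu_{k+1}(f)=p_k^{-1}R_k\,\eta_k(1_{A_{k+1}}P_{k+1}^mf).\tag{2.3}$$
Induction and telescoping give the standard identities
$$\mathbb E[R_k\nu_k(f)]=\pi_k(f),\qquad R_j-1=\sum_{k<j}R_k(\eta_k-\nu_k)(g_k^j).\tag{2.4}$$
As $N\to\infty$, $\sqrt N(R_n-1)$ is asymptotically normal (Del Moral (2004), Chapter 9; Cérou *et al.* (2012)) with variance
$$v_n=\sum_{k<n}(\|g_k\|_k^2-1)=v_n^0+\sum_{k<n}p_k^{-1}\|h_{k+1}-1\|_{k+1}^2.\tag{2.5}$$
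Here $v_n^0=\sum_{k<n}(p_k^{-1}-1)$ is the variance under exact sampling. We measure cost at a given asymptotic precision by $nmv_n$.

## 3 General kernels

In this section $\pi_0$ is any probability measure, the $A_k$ are any decreasing sets with $\pi_0(A_0)=1$ and $p_k\ge p>0$, and $\pi_k=\pi_0(\cdot\,|A_k)$. Each $P_k$ is reversible and non-negative definite on $L^2(\pi_k)$. Consider the following conditions, for all levels $k$ and all $F\in L^2(\pi_k)$:
$$\|F\|_{k+1}\le\|F\|_k+\sqrt{H\mathcal E_k(F)},\tag{3.1}$$
$$\operatorname{Var}_{\pi_k}(F)\le\tau\,\mathcal E_k(F),\tag{3.2}$$
$$\mathcal E_k(F)\ge\Lambda\|F\|_k^2\quad\text{whenever }\|F\|_k\ge B\,\pi_k(|F|).\tag{3.3}$$
Thus $\tau$ bounds the relaxation time, and (3.3) bounds the spectral profile. Condition (3.1) is of the transportation–information type of Guillin *et al.* (2009). Applying it to $F+t$ and letting $t\to\pm\infty$ gives
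$$|\pi_{k+1}(F)-\pi_k(F)|\le\sqrt{H\mathcal E_k(F)}.\tag{3.4}$$
So $H$ plays the part of an autocorrelation time for the indicator of $A_{k+1}$. Condition (3.2) always implies (3.1) with $H=\tau/p$, but $H$ can be much smaller.

**Theorem 3.1** *Assume (3.1) and let $0<\epsilon\le1$.*

*(a) If (3.2) holds and $m\ge H+2\sqrt{H\tau}$, then*
$$v_n-v_n^0\le\frac{4nH(\tau+2m)}{pm^2},\qquad \mathbb P\Big(\max_{k\le n}|R_k-1|>\epsilon\Big)\le\frac{26\,n(\log_22n)^2}{pN\epsilon^2}.$$

*(b) If (3.3) holds with $B\ge1$, and if $m\ge2$ and $m^2\ge2H/\Lambda$, then*
$$v_n\le\frac{nB^2}{p},\qquad \mathbb P\Big(\max_{k\le n}|R_k-1|>\epsilon\Big)\le\frac{2n^2B^2}{pN\epsilon^2}.$$

The idea is that restriction to $A_{k+1}$ can multiply a squared norm by $1/p$, but in combination with $m$ steps of the chain it can only multiply it by $1+O(H/m)$. The same steps contract by a factor of about $1-m/\tau$. The two effects balance at $m=\sqrt{H\tau}$.

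Since $x^{2r}(1+2r(1-x))\le1$ on $[0,1]$, the spectral theorem gives
$$\|P_k^rF\|_k^2+2r\,\mathcal E_k(P_k^rF)\le\|F\|_k^2.\tag{3.5}$$

**Lemma 3.2** *Assume (3.1) and $m\ge2$. For $k<j$,*
$$\|h_k^j\|_k^2+\tfrac23m\,\mathcal E_k(h_k^j)\le(1+H/m)\|h_{k+1}^j\|_{k+1}^2.\tag{3.6}$$
*Under the conditions of Theorem 3.1(b), $\|h^j_k\|_k\le B$ for all $k\le j$. This remains true if (2.2) is started from any density $g_j^j$ of norm at most $B$.*

**Proof.** Let $r=\lceil m/2\rceil$. By (3.1), the Cauchy–Schwarz inequality and (3.5),
$$\|P_k^rF\|_{k+1}^2\le\Big(1+\frac H{2r}\Big)\big(\|P_k^rF\|_k^2+2r\mathcal E_k(P_k^rF)\big)\le\Big(1+\frac Hm\Big)\|F\|_k^2 .$$
Since $\langle P_k^rg^j_k,F\rangle_k=\langle h^j_{k+1},P_k^rF\rangle_{k+1}$, duality bounds $\|P_k^rg_k^j\|_k^2$ by the right-hand side of (3.6). Applying (3.5) to the remaining $m-r\ge m/3$ steps proves (3.6).

If $\|h^j_{k+1}\|_{k+1}\le B<\|h^j_k\|_k$, then (3.3) and (3.6) give $2m\Lambda/3<H/m$, contrary to assumption. Backward induction completes the proof. □

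**Lemma 3.3** *Under the conditions of Theorem 3.1(a), for $k\le i\le j\le n$,*
$$\|h_k^j-1\|_k^2\le\frac{4H(\tau+2m)}{m^2},\qquad \|h_k^j-h_k^i\|_k^2\le\frac{H(j-i)}m\Big(1-\frac m{\tau+2m}\Big)^{i-k}.$$

**Proof.** Let $\|F\|_k=1$, and put $F_k=P_k^mF$ and $F_{r+1}=P_{r+1}^m(F_r|_{A_{r+1}})$. By (2.2) and reversibility,
$$\langle h_k^j-1,F\rangle_k=\sum_{r=k}^{j-1}\{\pi_{r+1}(F_r)-\pi_r(F_r)\}.\tag{3.7}$$
Let $e_r=\mathcal E_r(F_r)$. By (3.4), the $r$th term is at most $\sqrt{He_r}$ in absolute value.

Let $a_r=\operatorname{Var}_{\pi_r}(F_r)+2me_r$, so that $a_k\le1$ and $a_r\le(\tau+2m)e_r$. Apply (3.5) and (3.1) to centred functions, and then (3.2), to obtain
$$a_{r+1}\le\operatorname{Var}_{\pi_{r+1}}(F_r)\le\operatorname{Var}_{\pi_r}(F_r)+(H+2\sqrt{H\tau})e_r\le a_r-me_r.$$
It follows that
$$\sqrt{a_r}-\sqrt{a_{r+1}}\ge\frac{m\sqrt{e_r}}{2\sqrt{\tau+2m}},\qquad m\sum_{r=i}^{j-1}e_r\le a_i\le\Big(1-\frac m{\tau+2m}\Big)^{i-k}.$$
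Summing the first inequality and using (3.7) gives the first claim. For the second, subtract the identities (3.7) for $j$ and $i$ and use the Cauchy–Schwarz inequality. □

**Proof of Theorem 3.1.** The bounds on $v_n$ follow from (2.5) and the two lemmas.

Let $T=\min\{k:R_k>2\}$ and
$$M^j=\sum_{k<n}1_{\{k<T\}}R_k(\eta_k-\nu_k)(g_k^j).$$
The event $\{k<T\}$ is known before level $k$ is sampled, so the summands are martingale differences. If $j$ is the first index with $|R_j-1|>\epsilon$, then $T\ge j$ and $R_j-1=M^j$. It is therefore enough to bound $\mathbb E\max_j(M^j)^2$. By (2.4),
$$\mathbb E(M^j-M^i)^2\le\frac2N\sum_{k<n}\|g_k^j-g_k^i\|_k^2.\tag{3.8}$$
In case (b), taking $i=0$ gives $\mathbb E(M^j)^2\le2nB^2/(pN)$, and we sum over $j$.

In case (a) we have $4H(\tau+2m)/m^2\le9$. By Lemma 3.3, each term of (3.8) with $i\le k<j$ is at most $10/p$, and the terms with $k<i$ sum to at most $9(j-i)/(4p)$. Hence
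$$\mathbb E(M^j-M^i)^2\le26(j-i)/(pN).$$
We finish with the Rademacher–Menshov argument. Each $M^j$ is a sum of at most $L=\log_22n$ increments over dyadic intervals. Thus $\max_j(M^j)^2$ is at most $L$ times the sum of the squares of all dyadic increments in $[0,n]$. That sum has mean at most $26nL/(pN)$. □

## 4 Convex constraints

### 4.1 Introduction

We return to the densities (2.1) and to RWM. From now on $c$ and $C$ denote positive constants depending only on $\kappa$, $\theta$ and $l$, which may change between occurrences. We assume that $d$ exceeds such a constant.

**Theorem 4.1** *Assume (A1). Let $n,N\ge1$ and $0<\epsilon\le1$.*

*(a) If $m\ge C\sqrt d$, then $0\le v_n-v_n^0\le Cn(d/m^2+1/m)$ and*
$$\mathbb P\Big(\max_{k\le n}|R_k-1|>\epsilon\Big)+\mathbb P\big(|\hat{\mathcal Z}/\mathcal Z-1|>\epsilon\big)\le\frac{Cn\log^2(2n)}{N\epsilon^2}.$$

*(b) If $m\ge C$, then $v_n\le Cne^{Cd/m^2}$ and*
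$$\mathbb P\Big(\max_{k\le n}|R_k-1|>\epsilon\Big)\le\frac{Cn^2e^{Cd/m^2}}{N\epsilon^2}.$$

In particular, if $m/\sqrt d\to\infty$, the variance per level exceeds that of exact sampling by $o(1)$. The next result shows that the order $\sqrt d$ cannot be reduced.

**Theorem 4.2** *Assume (A1) and (A2). Then $n\ge cd$, and for all $m,N\ge1$:*

*(a) $v_n\ge cne^{cd/m^2}$;*

*(b) $\mathbb E\min_{k\le n}R_k\le CNd^{3/2}e^{-cd/m^2}$;*

*(c) $\mathbb P(1/2\le R_k\le2\text{ for all }k\le n)\le2e^{-cd/N}$.*

Call $(N,m)$ *successful* if $\mathbb P(\max_{k\le n}|R_k-1|\le1/2)\ge1/2$.

**Corollary 4.3** *Assume (A1) and (A2).*

*(i) The minimum of $nmv_n$ over $m$ lies between $cd^{5/2}$ and $Cd^{5/2}$.*

*(ii) The minimum of $nNm$ over successful pairs lies between $cd^{5/2}/\sqrt{\log d}$ and $Cd^{5/2}\log^2d$.*

*(iii) For $C\le m\le c\sqrt{d/\log d}$, the least successful $N$ satisfies $cd/m^2\le\log N\le Cd/m^2$.*

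**Proof.** The upper bounds follow from Theorem 4.1, with $m$ of order $\sqrt d$ in (i) and (ii). For (i), note that $me^{cd/m^2}\ge c\sqrt d$. Success forces $N\ge cd$ by Theorem 4.2(c). It also forces $\mathbb E\min_kR_k\ge1/4$, and so $d/m^2\le C\log N$ by Theorem 4.2(b). These two inequalities give the remaining lower bounds. □

### 4.2 Radial component

Here we prove Theorem 4.1. The main point is that (3.1) holds with $H=O(1)$. Without symmetry the value of $V$ along the chain is not Markovian, so the argument of Neal and Roberts (2007) is not available. Instead we prove the required inequalities for Lipschitz functions, and transfer them to RWM by smoothing.

Fix a level $k$, drop it from the notation, and write $\pi'=\pi_{k+1}$. Replace $V(x)$ by $V(rx)/r^2$ and $U(x)$ by $U(rx)$, where $r^2=\lambda_k/d$. Then $A=\{V\le d\}$, $\sigma=l/\sqrt d$, and the derivative bounds in (A1) hold with a new $\gamma\le\kappa$. They imply
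$$|x|^2\le2\kappa V,\qquad 2V/\kappa\le|\nabla V|^2\le2\kappa V,\qquad V\le x\cdot\nabla V\le2\kappa V,\tag{4.1}$$
and $|\nabla U|^2\le C\gamma d$ on $A$. In particular
$$V(e^tx)\le e^{2\kappa t}V(x)\qquad(t\ge0).\tag{4.2}$$
Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density, and put
$$q(x,y)=\phi_\sigma(y-x)\,(1\wedge e^{U(x)-U(y)})\,1_A(y),\qquad a(x)=\int q(x,y)\,dy.$$

**Lemma 4.4** *We have $p_k\ge c$, and if $U=0$ then $p_k\le e^{-\theta/\kappa}$. Also $a(x)\ge c$ on $A$, and $P$ is non-negative definite.*

**Proof.** By convexity the map $x\mapsto e^{-2\theta/d}x$ sends $A_k$ into $A_{k+1}$. It has Jacobian $e^{-2\theta}$ and changes $U$ by at most $C$, so $p_k\ge c$. By (4.2), $e^{\theta/(\kappa d)}A_{k+1}\subset A_k$, which gives the upper bound.

If $|Z|^2\le2d$, then
$$V(x+\sigma Z)\le V(x)+\sigma\nabla V(x)\cdot Z+\kappa l^2,\qquad U(x+\sigma Z)\le U(x)+\sigma\nabla U(x)\cdot Z+C.$$
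The first right-hand side is at most $d$ with probability at least $c_0=\Phi(-\kappa^{3/2}l)$, where $\Phi$ is the standard normal cdf. This is clear if $V(x)\le d/2$, and otherwise follows from $\sigma^2|\nabla V(x)|^2\ge l^2/\kappa$. For large enough $C$, the events $\{|Z|^2>2d\}$ and $\{\sigma\nabla U(x)\cdot Z>C\}$ each have probability at most $c_0/4$. Hence $a(x)\ge c$.

Finally, $\pi(x)q(x,y)=\int_0^\infty1_{\{\pi(x)>t\}}\phi_\sigma(x-y)1_{\{\pi(y)>t\}}\,dt$ is a non-negative definite kernel, and rejection adds a non-negative multiplication operator (*cf.* Baxendale (2005)). □

Write $\operatorname{Ent}(f)=\pi(f\log f)-\pi(f)\log\pi(f)$.

**Lemma 4.5** *For Lipschitz $G$, $\operatorname{Ent}(G^2)\le C\|\nabla G\|^2$.*

**Proof.** Choose a constant $\gamma_0>0$ such that $\gamma\le\gamma_0$ implies $|x\cdot\nabla U|\le d/2$ on $A$. If $\gamma>\gamma_0$, the lemma is the Bakry–Émery criterion on the convex set $A$.

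Otherwise we adapt an argument of Arias-de-Reyna *et al.* (1998). Let $S,S'\subset A$ be compact sets at distance at least $s$, and let $M=(S+S')/2$. By strong convexity $V\le d-s^2/(8\kappa)$ on $M$. So (4.2) gives $e^tM\subset A$ for $t=s^2/(16\kappa^2d)$. By a change of variables and log-concavity,
$$1\ge\pi(e^tM)\ge e^{td/2}\pi(M)\ge e^{td/2}\sqrt{\pi(S)\pi(S')}.$$
Thus $\pi(S)\ge1/2$ implies $\pi(\operatorname{dist}(\cdot,S)\ge s)\le2e^{-s^2/(16\kappa^2)}$. Milman (2010) shows that a log-concave measure with such Gaussian concentration satisfies a Gaussian isoperimetric inequality, and hence a logarithmic Sobolev inequality. Its constant depends only on the concentration constants and not on the dimension. □

We use three standard consequences; see Bakry *et al.* (2014), Chapter 5. For 1-Lipschitz $\psi$ with $\pi(\psi)=0$ and any density $f$,
$$\operatorname{Var}_\pi(G)\le C\|\nabla G\|^2,\qquad \pi(\psi>t)\le e^{-ct^2},\qquad |\pi(f\psi)|\le C\sqrt{\operatorname{Ent}(f)}.\tag{4.3}$$
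The last two follow from Herbst's bound $\pi(e^{t\psi})\le e^{Ct^2}$ and the entropy inequality.

**Lemma 4.6** *For Lipschitz $G$, $\|G\|_{L^2(\pi')}\le\|G\|+Cd^{-1/2}\|\nabla G\|$.*

**Proof.** For $de^{-2\theta/d}\le\lambda\le d$ let $\pi^\lambda=\pi(\cdot\,|V\le\lambda)$. Lemma 4.5 and (4.3) apply to each $\pi^\lambda$. Put
$$u(x)=\max\{x\cdot\nabla V(x),d/2\},\qquad w(x)=x/u(x).$$
Then $w\cdot\nabla V=1$ on $\{V=\lambda\}$, and $|w|\le Cd^{-1/2}$ on $A$. The coarea formula and the divergence theorem give
$$\frac{\partial}{\partial\lambda}\pi^\lambda(G^2)=2\pi^\lambda(G\,w\cdot\nabla G)+\operatorname{Cov}_{\pi^\lambda}(G^2,\psi_1+\psi_2),$$
where $\psi_1+\psi_2=\operatorname{div}w-w\cdot\nabla U$, with
$$\psi_1=\frac{d-x\cdot\nabla U}{u},\qquad\psi_2=-\frac{x\cdot\nabla u}{u^2}.$$
On $A$, the functions $u$ and $x\cdot\nabla U$ are bounded by $Cd$ and are $C\sqrt d$-Lipschitz. Hence $\psi_1$ is $Cd^{-1/2}$-Lipschitz and $|\psi_2|\le C/d$.

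Take norms in $L^2(\pi^\lambda)$ for the moment. The term containing $w$ is at most $Cd^{-1/2}\|G\|\|\nabla G\|$ in absolute value. So is the covariance with $\psi_1$, by Lemma 4.5 and (4.3) with $f=G^2/\|G\|^2$. By the Poincaré inequality, the covariance with $\psi_2$ is bounded by
$$Cd^{-1}\pi^\lambda\big(|G^2-\pi^\lambda(G)^2|\big)\le Cd^{-1}\|G\|\|\nabla G\|.$$
Therefore $|\partial_\lambda\|G\|_{L^2(\pi^\lambda)}|\le Cd^{-1/2}\|\nabla G\|_{L^2(\pi^\lambda)}$. Since $\pi^\lambda\le\pi/p_k$ and $\lambda$ ranges over an interval of length at most $2\theta$, the lemma follows. □

The next lemma is a version, with explicit dependence on $d$, of a decomposition used by Diaconis *et al.* (2011).

**Lemma 4.7** *For $F\in L^2(\pi)$, the function $G(x)=a(x)^{-1}\int q(x,y)F(y)\,dy$ is Lipschitz on $A$, and*
$$\|F-G\|^2\le C\mathcal E(F),\qquad\|\nabla G\|^2\le Cd\,\mathcal E(F),\qquad\pi(|G|)\le C\pi(|F|).$$

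**Proof.** The functions $q(\cdot,y)$ are uniformly Lipschitz on the compact set $A$ and $a\ge c$, so $G$ is Lipschitz. Let $\Gamma(x)=\int q(x,y)(F(y)-F(x))^2dy$, so that $\pi(\Gamma)=2\mathcal E(F)$. Jensen's inequality gives $(F-G)^2\le C\Gamma$.

For a unit vector $e$, differentiating in $x$,
$$\partial_eG(x)=\frac1{a(x)}\int(F(y)-G(x))\,\partial_eq(x,y)\,dy,\qquad |\partial_eq|\le q\Big(\frac{|(y-x)\cdot e|}{\sigma^2}+|\nabla U(x)|\Big).$$
Now $\int(\partial_eq)^2/q\,dy\le2\sigma^{-2}+2|\nabla U(x)|^2\le Cd$. Also $\int q\,(F(y)-G(x))^2dy\le\Gamma(x)$, since $G(x)$ is the weighted mean of $F$. The Cauchy–Schwarz inequality gives $|\nabla G|^2\le Cd\,\Gamma$ almost everywhere. The last claim follows from $|G|\le CP|F|$. □

**Proof of Theorem 4.1.** Let $G$ be as in Lemma 4.7. By Lemma 4.6,
$$\|F\|_{L^2(\pi')}\le\|G\|_{L^2(\pi')}+p_k^{-1/2}\|F-G\|\le\|F\|+C\sqrt{\mathcal E(F)}.$$
So (3.1) holds with $H=C$. In the same way (4.3) gives (3.2) with $\tau=Cd$. Theorem 3.1(a) now proves the statements in (a) about $v_n$ and $R_k$.

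Next let $B\ge2$, $\|F\|=1$ and $\pi(|F|)\le1/B$. Then $d\,\mathcal E(F)\ge c$ by (3.2). If $\mathcal E(F)$ is below a small constant, then $\|G\|\ge1/2$, and Jensen's inequality gives
$$Cd\,\mathcal E(F)\ge\operatorname{Ent}(G^2)\ge2\|G\|^2\log\frac{\|G\|}{\pi(|G|)}\ge\frac12\log\frac BC .$$
Thus (3.3) holds with $\Lambda=c\min\{1,d^{-1}\log B\}$. Take $\log B=C_1(1+d/m^2)$ with $C_1$ large. Then $m^2\Lambda\ge2H$ for $m\ge C$, and Theorem 3.1(b) proves (b).

It remains to treat $\hat{\mathcal Z}$ when $m\ge C\sqrt d$, in which case $B\le C$. On $A_j$ let $f_j=e^{-(V\vee\lambda_{j+1})}-e^{-\lambda_j}$. Summation by parts gives
$$\hat{\mathcal Z}=e^{-\lambda_0}+\sum_{j<n}\hat z_j\eta_j(f_j),\qquad \mathcal Z=e^{-\lambda_0}+\sum_{j<n}z_j\pi_j(f_j).$$
The density $\bar f_j=f_j/\pi_j(f_j)$ is at most $1/p_j$, which is at most $B$ for $C_1$ large. Start (2.2) from $g_j^j=\bar f_j$. By Lemma 3.2 and the calculation (3.8), $R_j\eta_j(\bar f_j)-1$ agrees on $\{T\ge n\}$ with a variable whose second moment is at most $Cn/N$. The error $\hat{\mathcal Z}/\mathcal Z-1$ is a combination of these with non-negative weights of total at most one. Minkowski's and Chebyshev's inequalities, together with the bound already obtained for $\mathbb P(T<n)$, complete the proof. □

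### 4.3 Individual components

We now prove Theorem 4.2. Read backwards, a weighted line of descent is a Markov chain which must carry one component from $b_n$ to $b_0$. We show that it can only do this in $nm$ steps by visiting rare states.

Rescale so that $\lambda_0=d$. By (A2), $cd\le\lambda_k\le d$ for all $k\le n$, so the estimates of Section 4.2 hold at every level without further rescaling. Let
$$D=|b_0-b_n|\ge c\sqrt d,\qquad e=(b_0-b_n)/D,\qquad\psi=e\cdot\nabla V.$$
The function $\psi$ is $\kappa$-Lipschitz. Also $\pi_k(\psi)=0$, because $V-\lambda_k$ vanishes on $\partial A_k$.

**Lemma 4.8** *For $x\in A_k$,*
$$\Big|\int(y-x)\cdot e\,P_k(x,dy)\Big|\le\frac Cd(1+|\psi(x)|).$$

**Proof.** Let $\sigma=\sigma_k$, let $\mathbf n$ be the outward normal, and put $f(y)=(1+|y-x|)\phi_\sigma(y-x)$. The integral equals $-\sigma^2\int_{\partial A_k}(\mathbf n\cdot e)\phi_\sigma(y-x)\,dS(y)$. By (4.1), on $\partial A_k$,
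$$|\mathbf n\cdot e|\le Cd^{-1/2}(1+|\psi(x)|)(1+|y-x|),\qquad y\cdot\mathbf n\ge c\sqrt d.$$
So the absolute value of the integral is at most $Cd^{-2}(1+|\psi(x)|)\int_{A_k}\operatorname{div}(yf(y))\,dy$. Writing $y=x+\sigma Z$,
$$\int_{A_k}\operatorname{div}(yf)\,dy\le\mathbb E\Big[(1+\sigma|Z|)\,\big|d-|Z|^2-x\cdot Z/\sigma\big|\Big]+C\sqrt d\le Cd,$$
by the Cauchy–Schwarz inequality and $|x|/\sigma\le Cd$. □

The line of descent of a particle at level $n$ is a path $\xi=(\xi_0,\dots,\xi_{nm})$, whose $t$th step is made at level $k(t)=\lceil t/m\rceil$. Let $\mathbb Q$ be the law under which $\xi_{nm}\sim\pi_n$ and, successively backwards, $\xi_{t-1}\sim P_{k(t)}(\xi_t,\cdot)$. The following time reversal is familiar from annealed importance sampling (Neal (2001)). The lag of such driven chains behind equilibrium is discussed by Vaikuntanathan and Jarzynski (2009).

**Lemma 4.9** *If $\xi^1,\dots,\xi^N$ are the lines of descent and $F\ge0$, then*
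$$\mathbb E\Big[R_nN^{-1}\sum_iF(\xi^i)\Big]=\mathbb Q(F).$$
*Under $\mathbb Q$, $\xi_0$ has law $g_0\pi_0$. For $t\ge1$ and $k=k(t)$, $\xi_t$ has law $(P_k^{km-t}g_k)\pi_k$.*

**Proof.** Iterating (2.3) for functions of the path, the left-hand side is the integral of $F$ against
$$z_n^{-1}\pi_0(d\xi_0)\prod_{k=1}^n1_{A_k}(\xi_{(k-1)m})\prod_{t=1}^{nm}P_{k(t)}(\xi_{t-1},d\xi_t).$$
For $k=1,\dots,n$ in turn, use $1_{A_k}\pi_{k-1}=p_{k-1}\pi_k$ and reverse the $m$ steps of level $k$. This yields $\mathbb Q$. The marginals follow from (2.2). □

**Proof of Theorem 4.2.** By (3.4), $|(b_{k+1}-b_k)\cdot e|\le C\sigma_k\le Cd^{-1/2}$, so $n\ge cd$. Under $\mathbb Q$, Lemma 4.8 gives
$$(\xi_0-\xi_{nm})\cdot e\le\frac Cd\sum_{t=1}^{nm}(1+|\psi(\xi_t)|)+S,\tag{4.4}$$
where $S$ is a sum of $nm$ martingale differences. Before centring, each increment is bounded in absolute value by $\sigma_k|Z\cdot e|$. Hence $\mathbb Q(e^{sS})\le e^{Cs^2nm/d}\le e^{Cs^2m}$ for all real $s$.

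(a) Let $J_k=\log\|g_k\|_k^2$. By Jensen's inequality the entropy of $P_k^rg_k$ is at most $J_k$ for every $r\ge0$. Taking expectations in (4.4) and using (4.3),
$$D\le C\sqrt{J_0}+\frac{Cm}d\sum_{k=1}^n(1+\sqrt{J_k}).$$
So either $J_0\ge cd$, or $n^{-1}\sum_{k=1}^n(1+J_k)\ge cd/m^2$. In both cases $\sum_{k<n}e^{J_k}\ge cne^{cd/m^2}$; in the second we use Jensen's inequality and $J_n=0\le J_0$. For $k<n$ we have $e^{J_k}\ge1/p_k\ge e^{\theta/\kappa}$, so $e^{J_k}-1\ge ce^{J_k}$. This proves (a).

(b) Let $K=c_1\sqrt d/m$ for a small constant $c_1$. If $K<1$ the claim follows from $R_0=1$, so suppose $K\ge1$. Call a path *good* if $(\xi_0-b_0)\cdot e\ge-D/4$ and $|\psi(\xi_t)|\le K$ for all $t\ge1$. For $c_1$ small, the first term on the right of (4.4) is at most $D/4$ on good paths. A good path therefore has $(\xi_{nm}-b_n)\cdot e>D/4$ or $S\ge D/4$. Thus
$$\mathbb Q(\text{good})\le e^{-cd}+e^{-cd/m}.$$

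Let $\Omega_0$ be the event that some initial particle has $(x-b_0)\cdot e<-D/4$. For $k\ge1$ let $\Omega_k$ be the event that some particle has $|\psi|>K$ after one of its $m$ steps at level $k$. The first identity in (2.4) holds, with the same proof, after any number of steps at level $k$. So by (4.3),
$$\mathbb P(\Omega_0)\le Ne^{-cd},\qquad\mathbb E[R_k1_{\Omega_k}]\le Nm\,\pi_k(|\psi|>K)\le2Nme^{-cK^2}.$$
If no $\Omega_k$ occurs, every line of descent is good. By Lemma 4.9,
$$\mathbb E\min_kR_k\le\sum_{k=0}^n\mathbb E[R_k1_{\Omega_k}]+\mathbb Q(\text{good})\le CNnm\,e^{-cd/m^2}.$$
Since $K\ge1$, we have $nm\le Cd^{3/2}$.

(c) Let $M_k=R_k\eta_k(g_k)$ and $M_{-1}=1$. By (2.3), $M_{k-1}=R_k\nu_k(g_k)$ and $M_{n-1}=R_n$. Condition on the past before level $k<n$, and suppose that $M_{k-1}>0$. Let $r=\nu_k(A_{k+1})$ and $X=\hat p_k/r$. Since $g_k$ vanishes off $A_{k+1}$, the mean of $M_k/M_{k-1}$ given $\hat p_k$ is $X$. As $\mathbb EX=1$ and $(\sqrt X+1)^2\le4/r$,
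$$1-\mathbb E\sqrt X=\tfrac12\mathbb E(\sqrt X-1)^2\ge\frac r8\operatorname{Var}X=\frac{1-r}{8N}.$$
Also $\mathbb E[\sqrt X(1-\hat p_k)]\le1-r$, because the two factors are negatively correlated. Using $e^x\le1+2x$ on $[0,1]$, we obtain $\mathbb E[\sqrt Xe^{(1-\hat p_k)/(16N)}]\le1$. Jensen's inequality and iteration give
$$\mathbb E\Big[\sqrt{R_n}\exp\Big(\frac1{16N}\sum_{k<n}(1-\hat p_k)\Big)\Big]\le1.$$
On the event in (c), $\hat p_k\ge p_k/4\ge c$ and $\prod_k\hat p_k\le2e^{-n\theta/\kappa}$. Hence $\sum_k(1-\hat p_k)\ge cd$ there, and Markov's inequality completes the proof. □

## 5 Hypersphere

### 5.1 Introduction

Fix $0\le\beta<1$, and let $U=0$ and $V=\rho^2$, where
$$\rho(x)=\frac{\sqrt{(1-\beta^2)|x|^2+\beta^2x_1^2}-\beta x_1}{1-\beta^2}.$$
Then $A_k$ is the ball of radius $\sqrt{\lambda_k}$ centred at $\beta\sqrt{\lambda_k}\,e_1$, and $p_k=e^{-\theta}$.

Away from the origin $\nabla^2V=2\nabla\rho\nabla\rho^T+2\rho\nabla^2\rho$. This is positive definite, since $\nabla^2\rho\succeq0$ has kernel spanned by $x$, while $x\cdot\nabla\rho>0$. By symmetry its eigenvalues are continuous functions of $x_1/|x|$ which do not depend on $d\ge3$. So (A1) holds. If $\beta>0$, then (A2) also holds for $n=d$ and a suitable $\kappa$.

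Every $\pi_k$ is a uniform hypersphere. By Neal and Roberts (2007), Theorem 3.5 and Corollary 3.6, the average acceptance rate tends to $2\Phi(-l/2)$, and individual components diffuse with speed $s(l)=2l^2\Phi(-l/2)$.

**Theorem 5.1** *For this model let $d\to\infty$ with $m/\sqrt d\to\mu\in(0,\infty)$ and $n/\sqrt d\to\infty$. Then*
$$\frac{v_n}n\to e^{\theta+K^2}-1,\qquad\text{where }K=\frac{2\beta\theta}{\mu s(l)}.$$

**Corollary 5.2** *If also $\beta>0$, then*
$$\frac{nmv_n}{\sqrt d\,(\log z_n)^2}\to\frac{2\beta}{s(l)}\cdot\frac{e^{\theta+K^2}-1}{\theta K}.$$
*The limit is minimised over $(l,\theta,\mu)$ when $l$ maximises $s$, $\theta$ is the positive root of $\theta=1-e^{-3\theta/2}$, and $K^2=\theta/2$. Numerically, $l=2.38$, the acceptance rate is $0.234$, the survival probability is $e^{-\theta}=0.558$, and $\mu=1.63\beta$.*

**Proof.** The limit follows from $\log z_n=-n\theta$. We may treat $l$, $\theta$ and $K$ as free parameters. The maximisation of $s$ is that of Roberts *et al.* (1997). The second factor tends to infinity at the boundary of $(0,\infty)^2$ and at infinity. Its only critical point is given by $\theta=1-e^{-\theta-K^2}$ and $2K^2=\theta$. □

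To prove the theorem we show that the densities $h_k$ forget the radius, and converge to the likelihood ratio of $N(-K,1)$ to $N(0,1)$ in the first component. Constants may now depend on $\beta$ and $\mu$.

Map each $A_k$ onto $\{|y|\le\sqrt d\}$ by $y=\sqrt d(x/\sqrt{\lambda_k}-\beta e_1)$. All the $\pi_k$ and $P_k$ become one uniform law $\pi$ and one kernel $P$, with $\sigma=l/\sqrt d$. The inclusion of $A_{k+1}$ in $A_k$ becomes the map
$$\Psi(y)=e^{-\theta/d}y-(1-e^{-\theta/d})\beta\sqrt d\,e_1,$$
for which
$$\Psi(y)_1=y_1-\beta\theta d^{-1/2}+O((1+|y_1|)/d).\tag{5.1}$$
For $0\le j<n$ put $f_j=h_{n-j}$ and $\tilde f_j=g_{n-j-1}$. Then $f_0=1$, $\tilde f_j\pi$ is the image of $f_j\pi$ under $\Psi$, and $f_{j+1}=P^m\tilde f_j$. By Lemma 3.2 and the proof of Theorem 4.1, and by summing (3.6),
$$\|f_j\|+\|\tilde f_j\|\le C,\qquad\frac1n\sum_{j<n}\mathcal E(f_j)\le\frac Cd.\tag{5.2}$$

### 5.2 Radial component

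Let $\Pi$ denote conditional expectation under $\pi$ given the direction $y/|y|$.

**Lemma 5.3** *For $F\in L^2(\pi)$, $\|F-\Pi F\|^2\le C\mathcal E(F)$.*

**Proof.** If $u$ is Lipschitz and $u(\sqrt d)=0$, then
$$d\int_0^{\sqrt d}u^2r^{d-1}dr=-2\int_0^{\sqrt d}uu'r^d\,dr.$$
Hence $\int u^2r^{d-1}dr\le(4/d)\int(u')^2r^{d-1}dr$. Applying this along each ray gives $\|G-\Pi G\|^2\le(4/d)\|\nabla G\|^2$ for Lipschitz $G$. Now use Lemma 4.7. □

When $\beta=0$ the estimates depend only on the radii, which evolve as Markov chains. Lemma 5.3 gives (3.2) for radial functions with $\tau=O(1)$. So Theorem 3.1(a) shows that a bounded $m$ suffices. Moving the centres raises the requirement to order $\sqrt d$, although the shape of each target and the mixing of each chain are unchanged.

### 5.3 Individual components

Let $\omega=\sqrt d\,y_1/|y|$. Under $\pi$ it is independent of $|y|$, its moments are bounded in $d$, and its density converges locally uniformly to the standard normal density. Also $y_1-\omega\to0$ in $L^4(\pi)$.

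By a test function we mean a function $\varphi$ of $y_1$ which, together with its first three derivatives, is bounded by a fixed constant. Error terms are uniform over such functions. Let
$$\mathcal G\varphi(u)=\tfrac12s(l)\{\varphi''(u)-u\varphi'(u)\}.$$

**Lemma 5.4** *We have $\|d(P-I)\varphi\|\le C$ and $\|\Pi\,d(P-I)\varphi-\mathcal G\varphi\|\to0$.*

**Proof.** Let $\chi$ be the indicator that $y+\sigma Z$ is accepted, so that $a(y)=\mathbb E\chi$ is radial. By symmetry $\mathbb E[Z\chi]=-b(y)y/|y|$, where $b$ is radial and $|b|\le1$.

The matrix $\mathbb E[ZZ^T\chi]$ has one eigenvalue along $y$ and another on $y^\perp$, both in $[0,1]$. Its trace is $d\,a(y)+O(\sqrt d)$. Hence $\mathbb E[Z_1^2\chi]=a(y)+O(d^{-1/2}+\omega^2/d)$. Taylor's theorem gives
$$d(P-I)\varphi=\tfrac12l^2a(y)\varphi''(\omega)-l\,b(y)\,\omega\varphi'(\omega)+o(1)\quad\text{in }L^2(\pi).$$
This proves the first claim.

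The operator $\Pi$ replaces $a$ and $b$ by their means, and $l^2\pi(a)\to s(l)$. Take $\varphi=\cos$ and integrate against $\pi$. The left-hand side has integral zero, while the means of $\varphi''(\omega)$ and $\omega\varphi'(\omega)$ both tend to $-e^{-1/2}$. So $l\pi(b)\to s(l)/2$, as required. □

**Lemma 5.5** *If $j<n$ and $j/\sqrt d\to\infty$, the law of $y_1$ under $f_j\pi$ converges to $N(-K,1)$.*

**Proof.** For any $i$,
$$\langle f_{i+1}-\tilde f_i,\varphi\rangle=\frac1d\sum_{r<m}\langle P^r\tilde f_i,d(P-I)\varphi\rangle.$$
By Lemma 5.3, (3.5) and (5.2), $\|(I-\Pi)P^r\tilde f_i\|\le C(r+1)^{-1/2}$. So Lemma 5.4 allows us to replace $d(P-I)\varphi$ by $\mathcal G\varphi$, with total error $o(m/d)$.

Next, $|\mathcal G\varphi(u+t)-\mathcal G\varphi(u)|\le C|t|(1+|u|)$. Therefore
$$\|(P^r-I)\mathcal G\varphi\|^2\le r\,\mathcal E(\mathcal G\varphi)\le Cm/d\to0.$$
Together with (5.1), this gives $\langle P^r\tilde f_i,\mathcal G\varphi\rangle=\langle f_i,\mathcal G\varphi\rangle+o(1)$. Also by (5.1),
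$$\langle\tilde f_i-f_i,\varphi\rangle=-\beta\theta d^{-1/2}\langle f_i,\varphi'\rangle+O(1/d).$$
Writing $\delta=d^{-1/2}$, we obtain, uniformly in $i$,
$$\langle f_{i+1}-f_i,\varphi\rangle=\delta\langle f_i,\mathcal L\varphi\rangle+o(\delta),\qquad\mathcal L\varphi=\tfrac12\mu s(l)\{\varphi''-(u+K)\varphi'\}.\tag{5.3}$$

The operator $\mathcal L$ generates an Ornstein–Uhlenbeck process with stationary law $N(-K,1)$. Fix $\zeta\in\mathbb R$, and let $\varphi_t$ be the result of applying its semigroup to $\varphi_0(u)=e^{\mathrm i\zeta u}$. Each $\varphi_t$ is a complex exponential with amplitude at most 1 and frequency at most $|\zeta|$, so it is a test function. From the explicit formula,
$$\varphi_{t+\delta}=\varphi_t+\delta\mathcal L\varphi_t+O(\delta^2(1+u^2)),\qquad|\varphi_t(u)-e^{-\mathrm i\zeta K-\zeta^2/2}|\le C_\zeta e^{-\mu s(l)t/2}(1+|u|).$$
By (5.3), $\langle f_{j-r},\varphi_{r\delta}\rangle$ changes by $o(\delta)$ when $r$ increases by one. Summing over $r<t/\delta$ and using (5.2),
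$$\limsup_{d\to\infty}|\langle f_j,\varphi_0\rangle-e^{-\mathrm i\zeta K-\zeta^2/2}|\le C_\zeta e^{-\mu s(l)t/2}.$$
Let $t\to\infty$ and apply Lévy's continuity theorem. □

**Proof of Theorem 5.1.** By (2.5), $v_n=\sum_{j<n}(e^\theta\|f_j\|^2-1)$. Fix $L>0$. By (5.2), all but a fraction $C/L+o(1)$ of the indices satisfy
$$j\ge(n\sqrt d)^{1/2},\qquad\mathcal E(f_j)\le L/d.$$
The norms $\|f_j\|$ are bounded and $L$ is arbitrary. It is therefore enough to show that $\|f_j\|^2\to e^{K^2}$ along any sequence of such indices.

Let $G$ be the smoothing of $f_j$ from Lemma 4.7, so that $\|\nabla G\|^2\le CL$. It is invariant under rotations fixing $e_1$, so $\Pi G=F_d(\omega)$ for some function $F_d$. Lemmas 4.7 and 5.3 give $\|f_j-F_d(\omega)\|\to0$.

On the sphere $|y|=\sqrt d$ we have $\Pi G(y)=d\int_0^1G(ty)t^{d-1}dt$. Taking tangential derivatives,
$$\pi\big((1-\omega^2/d)F_d'(\omega)^2\big)\le\|\nabla G\|^2\le CL.$$
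Thus $F_d$ is bounded in the Sobolev space $H^1$ of each bounded interval, and is precompact for locally uniform convergence. By Lemma 5.5, its only possible limit is $e^{-Ku-K^2/2}$.

Finally, $F_d(\omega)^2\le\Pi(G^2)$, and $\operatorname{Ent}(\Pi(G^2))\le\operatorname{Ent}(G^2)\le CL$ by Lemma 4.5. So the variables $F_d(\omega)^2$ are uniformly integrable, and
$$\|f_j\|^2\to\int e^{-2Ku-K^2}\,d\Phi(u)=e^{K^2}.\qquad\square$$

## 6 Summary

For nested sampling with fixed thresholds, the rule (1.1) is too cautious on the smooth log-concave models of (A1). Order $\sqrt d$ RWM steps per level are enough. Under (A2) they are also needed for a bounded variance per level, and the algorithm costs $d^{5/2}$ steps up to logarithms, against $d^3$ under (1.1). On non-concentric hyperspheres the optimal acceptance rate is again 0.234, even though no chain is run for long enough to mix.

The two time scales found by Neal and Roberts (2007) produce the square root. Theorem 3.1 gives the same saving for any non-negative definite reversible kernel for which $H$ in (3.1) is much smaller than the relaxation time. Concentric hyperspheres need only a bounded number of steps, so a choice of $m$ calibrated on them can fail badly on a skewed likelihood.

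The lower bounds concern this algorithm, and not other ways of estimating normalising constants. The optimal constants have been derived only for hyperspheres. Whether the same threshold holds with adaptive levels, or with Skilling's replacement of one particle at a time, is not settled here.
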